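# Rounding Without Counting Edges: Directed Multicommodity Flow with Capacity Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a large fractional multicommodity flow in a directed network forces a large integral one, however many edges the network has. Each commodity requests one unit. For capacity 1 the answer is known to be no. We prove that if all capacities are integers and at least 2, then a fractional flow of value $F$ forces an integral flow of value $\Omega(F^\epsilon)$, for a small absolute constant $\epsilon>0$. Consequently, for every minimum capacity $c\ge2$, the integrality gap of a network with $N$ edges is $O(N^{1/(c+1+\epsilon)})$. For general packing programs the exponent $1/(c+1)$ cannot be improved. For arbitrary networks our proof shows existence and uses a recent theorem on brambles. For acyclic networks it is self-contained and finds the flow of value $\Omega(F^\epsilon)$ in deterministic polynomial time.

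## MOTIVATIONS AND MAIN RESULTS

In maximum 0–1 multicommodity flow we are given a directed network with $N$ edges, of integer capacities at least $c$, and $k$ source–sink pairs. We wish to join as many pairs as possible by paths that respect the capacities. Let $F^{(I)}$ be the optimum and $F^*$ the optimum of the linear relaxation.

Raghavan [16] treats this problem as a packing program: he scales the fractional solution down and applies randomized rounding [17]. The scale factor is below $N^{-1/c}$, so his Theorem 9 promises nothing when $F^*<N^{1/c}$. The refinements of Srinivasan [19] and of Baveja and Srinivasan [1] give $F^*/F^{(I)}=O(N^{1/(c+1)})$. To our knowledge this is the best exponent previously known for general directed networks. It too is silent when $N$ is large compared with $F^*$.

We ask what is true in that range. *With $c$ fixed, must $F^{(I)}$ grow with $F^*$, regardless of $N$?*

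For general packing programs the answer is no. Take $k$ variables, and for every $c+1$ of them require that their sum be at most $c$. The fractional optimum is $ck/(c+1)$, the integer optimum is $c$, and there are $\binom{k}{c+1}$ constraints. For $c=1$, flows behave just as badly: a directed version of the grid example in [9] has $F^*\ge k/2$, $F^{(I)}=1$ and $N=O(k^2)$.

We show that $c=1$ is the only such case. For every $c\ge2$,
$$F^{(I)}=\Omega\big((F^*)^{\epsilon}\big)\qquad\text{and}\qquad F^*/F^{(I)}=O\big(N^{1/(c+1+\epsilon)}\big).$$
The implied constants are absolute. Our proof gives $\epsilon=500^{-2}$, which we have not tried to optimize. Some polynomial loss is unavoidable: the examples of Chuzhoy, Guruswami, Khanna and Talwar [4] have $c=2$ and $F^{(I)}=O((F^*)^{1-\delta})$ for a constant $\delta>0$.

Two earlier results are close in spirit. Chuzhoy and Li [5] round flows in *undirected* graphs with congestion 2, losing a factor polylogarithmic in $k$. Masařík *et al.* [14] prove a polynomial relation between fractional and half-integral packings of directed *cycles*. Cycles have no prescribed endpoints, and that result has no content in acyclic networks, where our question is already nontrivial.

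Section 1 states the problem with vertex capacities and divides it into three cases. In the first, random sampling succeeds. Section 2 treats nearly acyclic networks. There we turn the frequent collisions that defeat sampling into a way of switching commodities between paths. Section 3 treats the remaining case, using a theorem of Campos, Lopes, Nogueira and Sau [3]. Section 4 returns to edge capacities, and Section 5 lists open questions.

## 1. THE 2-ROUTING PROBLEM

We are given a digraph $G$ and commodities $j$ with sources $s_j$ and sinks $t_j$. By attaching new terminals, we may assume that all terminals are distinct.

A *flow* assigns a weight $f(P)\ge0$ to each $s_j$–$t_j$ path, so that the paths through any one vertex have total weight at most 1, and so do the paths of any one commodity. The *value* of a commodity is the weight of its paths. The value $F$ of the flow is the total weight.

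A *2-routing* of some commodities gives each of them a path, with no vertex on three of the paths. It suffices to find walks with this property.

**THEOREM 1.** *There is an absolute constant $\alpha>0$ such that every digraph with a flow of value $F$ has a 2-routing of at least $\alpha F^{\epsilon}$ commodities, where $\epsilon=500^{-2}$.*

We obtain this by applying the next theorem twice.

**THEOREM 2.** *Let $r$ be a sufficiently large integer, and let $G$ have a flow of value $F\ge r^{500}$.*

(a) *$G$ has a flow in which $r$ commodities have value $1/3$ and the rest have value 0.*

(b) *If at most $3F$ commodities have positive value in the given flow, then $G$ has a 2-routing of $r$ commodities.*

Indeed, suppose $F\ge(3r^{500})^{500}$. Part (a) gives a flow of value $r^{500}$ on $3r^{500}$ commodities, and part (b) applies to that flow. For bounded $F>0$, a single path suffices. This proves Theorem 1.

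From now on $r$ is large and $F\ge r^{500}$. Note that a 2-routing of $r$ commodities establishes both parts of Theorem 2.

### 1.1. *Two Facts About Disjoint Paths*

A *linkage* is a family of vertex-disjoint paths.

**LEMMA 1.** *Suppose weighted walks from a set $A$ to a set $A'$ have total weight at least an integer $x$, and those through any one vertex have weight at most 1. Then their union contains a linkage of $x$ paths from $A$ to $A'$.*

*Proof.* Fewer than $x$ vertices cannot meet all the walks. Apply Menger's theorem. ∎

The second fact is a known rerouting argument; see [6, 15].

**LEMMA 2.** *Let $\mathcal L$ and $\mathcal M$ be linkages whose paths meet a set $B$ exactly in their last vertices. There is a linkage $\mathcal M'$ with the same first vertices as $\mathcal M$ such that each of its paths ends at the last vertex of a path of $\mathcal L\cup\mathcal M$, and at most $|\mathcal M|$ paths of $\mathcal L$ meet $\mathcal M'$.*

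*Proof.* Put a marker at the start of each $M\in\mathcal M$. Advance a marker one step along its path $M$ whenever either of the following holds:

- it is on no path of $\mathcal L$ and is not at the end of $M$;
- it is on a path of $\mathcal L$ that has another marker further along.

In the second case the marker is not in $B$, so it can move. At all times, on each path of $\mathcal L$ that has been visited, the furthest visited vertex holds a marker.

When the process stops, each path of $\mathcal L$ holds at most one marker, and those with none were never visited. Follow each $M$ to its marker, and continue along the path of $\mathcal L$ through the marker, if there is one. These paths form $\mathcal M'$. ∎

### 1.2. *Three Cases*

Call the paths of positive weight *flow paths*, and let $\mu=f/F$ be the resulting probability measure on them. The flow paths meeting a vertex set $X$ have measure at most $|X|/F$. Each commodity, and hence each flow path, has measure at most $1/F$.

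Let $\tau$ be the probability that three independent flow paths have a common vertex. Charge each such ordered triple to one of its common vertices. The *mass* $\omega(C)$ of a vertex set $C$ is the measure of the triples charged to it. Set
$$K=r^8,\qquad \sigma=\frac1{32r^2K},\qquad w=r^{200}.\tag{1.1}$$

A set $C$ is *heavy* if $\omega(C)>\sigma$. A set $X$ *halves* $C$ if it meets every strongly connected subset of $C$ of mass greater than $\omega(C)/2$.

*Case 1: $\tau\le1/(4r^2)$.* Draw $2r$ independent flow paths. The expected number of triples with a common vertex is at most $\binom{2r}3\tau\le r/3$. The expected number of pairs with the same commodity is at most $2r^2/F\le r/3$. Delete one path from each such triple and pair. For some outcome at least $r$ paths remain, and they form a 2-routing.

*Case 2: $\tau>1/(4r^2)$, and every heavy set is halved by at most $w$ vertices.* See Section 2.

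*Case 3: some heavy set is not halved by any $w$ or fewer vertices.* See Section 3.

## 2. NEARLY ACYCLIC NETWORKS

### 2.1. *Windows*

Halve $V(G)$ by deleting at most $w$ vertices. Do the same to each heavy strong component that remains, and continue. At each depth of the recursion the heavy sets are disjoint, so there are at most $1/\sigma$ of them. Masses halve with depth, so there are at most $1/\sigma$ levels. We obtain a set $Y$ with $|Y|\le w/\sigma^2$ such that no strong component of $G-Y$ is heavy.

Delete $Y$, together with the flow paths and triples that meet it. We keep the normalization of $\mu$, whose total is now at most 1. The remaining mass is at least
$$\tau-3|Y|/F\ge 1/(8r^2)=4K\sigma .$$
Group the strong components, in topological order, into $K$ consecutive *windows* $V_1,\dots,V_K$, each of mass at least $\sigma$. This is possible because each component has mass at most $\sigma$.

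Subdivide the edges between windows, and extend the terminals by pendant paths, to create *layers* $B_0,\dots,B_K$ of new vertices in the order
$$B_0,\ V_1,\ B_1,\ \dots,\ V_K,\ B_K .$$
The sources now lie in $B_0$ and the sinks in $B_K$. Every edge lies inside a window, or goes from $B_{i-1}$ to $V_i$, from $V_i$ to $B_i$, or from $B_{i-1}$ to $B_i$. Flows and 2-routings in this graph give flows and 2-routings in $G$.

A walk meets each layer at most once. We write $Q_i$ for the vertex of the flow path $Q$ in $B_i$. Set
$$m=8r,\qquad\gamma=K^{-6},\qquad\eta=\frac{\gamma}{32K},\qquad\theta=\frac{\eta^3}{5},\qquad\zeta=\frac{\gamma\theta^2}{8}.\tag{2.1}$$
Thus $1/\theta=O(r^{168})$ and $1/\zeta=O(r^{384})$.

**LEMMA 3.** *The windows can be divided into six consecutive periods so that the following holds. There is a symmetric set $\Gamma$ of pairs of flow paths, of measure at least $\gamma$, each of which meets in at least $m$ windows of every period.*

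*Proof.* Let $\pi_i$ be the measure of the pairs that meet in $V_i$. Every triple charged to $V_i$ is a triangle of such pairs. By the Cauchy–Schwarz inequality, these triangles have measure at most $\pi_i^{3/2}$. Hence
$$\sum_i\pi_i\ge K\sigma^{2/3}=\frac{r^{4/3}}{32^{2/3}}\ge12m .$$
The pairs that meet in at least $6m$ windows therefore have measure at least $6m/K\ge1/K$.

For each such pair, record its $m$th, $2m$th, …, $5m$th meeting window. There are at most $K^5$ possible records. Let $\Gamma$ consist of the pairs with the record of greatest measure, and end the first five periods at the recorded windows. ∎

Write $\Gamma(Q)$ for the set of partners of $Q$ in $\Gamma$. A pair $(Q,Q')$ is *bad* if $\mu(\Gamma(Q)\cap\Gamma(Q'))<\zeta$. A flow path is *busy* in a window if the flow paths that it meets there have measure at least $\eta$. The next lemma is an instance of dependent random choice [8].

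**LEMMA 4.** *There is a set $U$ of flow paths with $\mu(U)\ge\gamma/4$ such that the bad pairs in $U\times U$ have measure at most $\theta^2/2$, and each path of $U$ is busy in at least $m$ windows of every period.*

*Proof.* Let $D=\{Q:\mu(\Gamma(Q))\ge\gamma/2\}$. Let $b(P)$ be the measure of the bad pairs inside $\Gamma(P)$. Then
$$\sum_P\mu(P)\,\mu(\Gamma(P)\cap D)\ge\gamma/2,\qquad\sum_P\mu(P)\,b(P)\le\zeta .$$
So some $P$ has $\mu(\Gamma(P)\cap D)-\gamma\, b(P)/(4\zeta)\ge\gamma/4$. Take $U=\Gamma(P)\cap D$. Then $\mu(U)\ge\gamma/4$ and $b(P)\le4\zeta/\gamma=\theta^2/2$.

Fix $Q\in D$ and a period. Sum, over the windows of this period, the measure of the paths of $\Gamma(Q)$ that meet $Q$ there. The sum is at least $m\,\mu(\Gamma(Q))$, and each term is at most $\mu(\Gamma(Q))$. The windows in which $Q$ is not busy contribute at most $K\eta<\mu(\Gamma(Q))$ in all. So $Q$ is busy in at least $m$ windows. ∎

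### 2.2. *Blocks*

A *block* of window $i$ is a set $Z\subseteq U$ of measure at least $\theta$, labelled with $i$. Its *entries* are the vertices $R_{i-1}$ and its *exits* are the vertices $R_i$, for $R\in Z$.

A vertex of $B_{i-1}$ *feeds* $Z$ if it has a path to every exit of $Z$. A vertex of $B_i$ is *fed by* $Z$ if every entry of $Z$ has a path to it. We call these paths *connectors*. Their interiors lie in $V_i$.

**LEMMA 5.** *Let $S\subseteq U$ with $\mu(S)\ge\gamma/8$. There are a set $S'\subseteq S$ with $\mu(S')\ge\mu(S)/2$, and for each window a family of disjoint blocks contained in $S$, with this property. Whenever $Q\in S'$ is busy in window $i$, the vertex $Q_{i-1}$ feeds one of the blocks of window $i$, and $Q_i$ is fed by one.*

*Proof.* Fix $i$ and consider the paths of $S$ that are busy in window $i$. While the unassigned ones have measure greater than $\eta$, averaging gives a flow path $P$ that meets a set of them of measure at least $\eta^2$ in $V_i$. Assign this set to a new *chain*, ordered by where its members first meet $P$ in $V_i$. If $Q$ precedes $R$ in a chain, then $Q_{i-1}$ reaches $R_i$ by way of $P$. There are at most $\eta^{-2}$ chains.

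Each path has measure at most $1/F\le\theta$. We can therefore cut each chain into consecutive blocks of measure between $\theta$ and $2\theta$, leaving a remainder of measure less than $\theta$. A path in a block other than the first or last has the required property, using the next block and the previous one.

The busy paths for which this fails have measure at most $\eta+5\theta\eta^{-2}=2\eta$. Remove them for every $i$. The total loss is at most $2K\eta=\gamma/16\le\mu(S)/2$. ∎

Apply Lemma 5 to $U$, obtaining a set $U'$ and the *inner blocks*. Apply it to $U'$, obtaining a set $U''$ and the *outer blocks*. Then $\mu(U')\ge\gamma/8$ and $\mu(U'')\ge\gamma/16$, and outer blocks are subsets of $U'$.

**LEMMA 6.** *Let $Z$ be a block of a window in period 1 or 2, and $Z'$ a block of a window in period 5 or 6. There is a random walk from an exit of $Z$ to an entry of $Z'$ that contains any given vertex with probability at most $1/m$.*

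*Proof.* By Lemma 4, at least half the measure of $Z\times Z'$ consists of pairs that are not bad. Draw such a pair $(Q,Q')$ in proportion to its measure. Then draw $P$ from $\Gamma(Q)\cap\Gamma(Q')$ in proportion to $\mu$.

Follow $Q$ to a meeting with $P$ in period 3. Follow $P$ to a meeting with $Q'$ in period 4, and then follow $Q'$. The distributions of $Q$, $Q'$ and $P$ are bounded by $2\mu/\theta$, $2\mu/\theta$ and $\mu/\zeta$. So a given vertex is used with probability at most $(4/\theta+1/\zeta)/F\le1/m$. ∎

All these properties are preserved when we reverse every edge. Reversal exchanges sources with sinks, entries with exits, and period $p$ with period $7-p$. We call the resulting statements *mirror images*.

### 2.3. *Proof of Theorem 2(a)*

Add a vertex $\rho_i$ for each window and an edge $t_j\to s_j$ for each commodity. For each $Q\in U'$, choose $m$ windows of period 2 and $m$ windows of period 5 in which $Q$ is busy, and pair them off. If $Q$ belongs to commodity $j$, then for each chosen pair $(i,i')$ give weight $\mu(Q)/\mu(U')$ to the path
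$$\rho_{i'}\to Q_{i'}\to\cdots\to t_j\to s_j\to\cdots\to Q_{i-1}\to\rho_i .$$
Here the dots follow $Q$, and the first and last edges are added to the graph.

The total weight is $m$. Each $\rho_i$ carries weight at most 1, and every other vertex carries at most $m/(F\mu(U'))\le1$. By Lemma 1, the union of these paths contains $m$ disjoint paths from the $\rho$-vertices of period 5 to those of period 2. Each uses exactly one edge $t_j\to s_j$.

We thus have $m$ commodities $j$, each with two paths. One leads from $s_j$ to a vertex feeding an inner block $Z_j$. The other leads to $t_j$ from a vertex fed by an inner block $Z'_j$. These $2m$ paths are disjoint, and the $2m$ blocks belong to distinct windows.

Join the two paths of commodity $j$ by a connector, the random walk of Lemma 6, and another connector. A given vertex lies on at most one of the $2m$ paths and in the interior of at most one connector. In expectation it lies on at most one of the $m$ random walks.

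So the expected number of commodities that use it is at most 3. Sending $1/3$ of each of $r$ of these commodities according to its distribution gives the required flow. ∎

### 2.4. *Proof of Theorem 2(b)*

Disjoint paths obtained from Menger's theorem join their endpoints in an order that we cannot control. We therefore give each commodity many places at which to change paths, and decide which commodities to route only at the end.

**LEMMA 7.** *For every nonempty $S\subseteq U''$ there are a window $a$ of period 1 and at least $F\mu(S)/K^2$ disjoint paths, called lanes, with the following properties. Each lane runs from the source of a commodity occurring in $S$ to the last layer of period 1. Each has vertices feeding outer blocks in $3r$ windows numbered at most $a$, and in $r$ later windows of period 1.*

*Proof.* Cut the paths of $S$ at the end of period 1 and give them their weights $f$. They form a single-commodity flow of value $F\mu(S)$ with unit vertex capacities. By the integrality of network flows, this flow is a convex combination of integral flows. Each of those consists of a linkage and some cycles, and no cycle meets a layer.

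Mark the vertices that feed outer blocks in period 1. Every path of $S$ has at least $m$ marks. Hence one of the linkages satisfies
$$\sum_{\text{paths}}\big(\text{number of marks}-m/2\big)\ge\frac m2F\mu(S)\ge F\mu(S).$$
A path has at most one mark per window. So at least $F\mu(S)/K$ of the paths have more than $m/2=4r$ marks. At least a fraction $1/K$ of those have their $3r$th mark for the same window $a$. ∎

*Step 1: lanes on both sides.* Let $S$ consist of the paths of $U''$ whose commodity has measure at least $\gamma/(96F)$ within $U''$. There are at most $3F$ commodities, so $\mu(S)\ge\gamma/32$.

Lemma 7 gives *in-lanes* for at least $F\gamma/(32K^2)$ commodities. The paths of $S$ belonging to these commodities have measure at least $\gamma^2/(3072K^2)$. Apply the mirror image of Lemma 7 to them. We obtain a set $J$ of commodities having both an in-lane and an *out-lane*, with
$$|J|\ge\frac{F\gamma^2}{3072K^4}=\Omega(r^{372}).\tag{2.2}$$
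Let $B_b$ be the layer that plays the role of $B_a$ for the out-lanes.

For $j\in J$, choose a set $E_j$ of $3r$ outer blocks, in distinct windows before $B_a$, that are fed by its in-lane. Choose $E'_j$ after $B_b$ symmetrically.

*Step 2: popular blocks.* Call a pair of outer blocks *rare* if it lies in $E_j\times E'_j$ for fewer than $7r$ commodities $j\in J$. There are at most $K/\theta$ outer blocks. So at most $7r(K/\theta)^2=O(r^{353})$ commodities have a rare pair. By (2.2), some commodity has none. Write $E$ and $E'$ for its two sets of blocks.

*Step 3: paths out of $E$.* Add a vertex $\rho_Z$ for each $Z\in E$, and a vertex $\rho_{i'}$ for each window $i'$ of period 2. Suppose $Z\in E$ belongs to window $i$. For each $R\in Z\subseteq U'$, and each of $m$ windows $i'$ of period 2 in which $R$ is busy, give weight $\mu(R)/(m\mu(Z))$ to the path
$$\rho_Z\to R_i\to\cdots\to R_{i'-1}\to\rho_{i'} .$$
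Each $\rho_Z$ carries weight 1. Each $\rho_{i'}$ carries at most $3r/m$, and every other vertex at most $3r/(\theta F)$.

By Lemma 1 there is a linkage $\mathcal M$ of $3r$ paths, one starting at an exit of each block of $E$. Its paths end at vertices feeding inner blocks in distinct windows of period 2.

Apply Lemma 2 to the in-lanes and $\mathcal M$, both cut off at $B_a$. We get $3r$ disjoint paths, one from an exit of each block of $E$, ending in a set $A\subseteq B_a$. They meet at most $3r$ of the cut-off in-lanes. Each vertex of $A$ lies on an in-lane or on a path of $\mathcal M$.

The mirror image gives $3r$ disjoint paths from a set $A'\subseteq B_b$ to entries of the blocks of $E'$.

*Step 4: there are $r$ disjoint paths from $A$ to $A'$.* Let $X$ be any set of fewer than $r$ vertices. Associate with each vertex of $A$ one in-lane or path of $\mathcal M$ through it, taken at its full length.

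At most $2|X|$ of these paths meet $X$. At most $|X|$ of them are paths of $\mathcal M$ whose final block lies in a window meeting $X$. Since $|A|=3r$, some path is of neither kind. If it is an in-lane, then one of its $r$ windows after $B_a$ is disjoint from $X$.

In either case, a vertex of $A$ reaches, in the graph minus $X$, every exit outside $X$ of some block $Z$ in period 1 or 2. Symmetrically, some block $Z'$ in period 5 or 6 has all its entries outside $X$ reaching $A'$.

The walk of Lemma 6 from $Z$ to $Z'$ avoids $X$ with positive probability, because $|X|<m$. So $X$ does not separate $A$ from $A'$, and Menger's theorem applies.

*Step 5: choosing the commodities.* Steps 3 and 4 together give $r$ disjoint paths, which we call *trunks*. Each runs from an exit of a block $Z\in E$ to an entry of a block $Z'\in E'$, and different trunks use different blocks. Apart from at most $6r$ commodities, the in-lanes up to $B_a$ and the out-lanes from $B_b$ avoid all trunks.

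The pair $(Z,Z')$ of a trunk is not rare, so at least $7r$ commodities have it in $E_j\times E_j'$. We can therefore assign distinct commodities to the trunks, each having the trunk's pair and having lanes that avoid the trunks.

Route each of them along its in-lane to the vertex feeding $Z$. Continue along a connector, the trunk, a second connector, and its out-lane. The portions of lanes used and the trunks are mutually disjoint. The interiors of the connectors lie in distinct windows. Hence no vertex is used by three commodities. ∎

## 3. NETWORKS WITHOUT SMALL SEPARATORS

In Case 3 we find a 2-routing of $r$ commodities outright. Let $C$ be the heavy set that cannot be halved by $w$ vertices. Call a strongly connected subset of $C$ *major* if its mass exceeds $\omega(C)/2$. Any two major sets intersect. The flow paths meeting a major set have measure at least $\sigma/2$.

Let $W$ be a smallest set that meets every major set, so $|W|>w$. As in [18], minimality gives the following:
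$$\text{if }A\subseteq W\text{ and }|X|<|A|,\text{ then some major set avoids }X\text{ and meets }A.\tag{3.1}$$
Indeed, $(W\setminus A)\cup X$ is smaller than $W$, so it misses some major set, and that set meets $W$. By (3.1) and Menger's theorem, any two disjoint subsets $A,A'\subseteq W$ of equal size are joined by a linkage of $|A|$ paths.

In this paper a *bramble* is a family of strongly connected subgraphs, called *bags*, any two of which share a vertex and no three of which do. We use two known facts about directed treewidth.

**FACT A** ([3, Theorem 1.1 and the remark after it]). *There is a function $h(\beta)=O(\beta^{96}\log^{23}\beta)$ such that every digraph of directed treewidth at least $h(\beta)$ contains a bramble with $\beta$ bags.*

**FACT B** ([10]). *If a digraph $H$ has directed treewidth less than $h$, then for each vertex set $W_0$ there is a set $X$ of at most $h$ vertices such that every strong component of $H-X$ contains at most half of $W_0$.*

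Fact B holds because otherwise the large components form a haven of order $h+1$, which forces directed treewidth at least $h$.

Fact A alone is not enough, since the bramble might lie in a part of $G$ that little flow can reach. We shall find one that is attached to $W$. Set
$$q=6r,\qquad g=\lceil32\log_2w\rceil,\qquad\beta=gq(4q+4)+18r,\qquad h=h(\beta).$$
Since $\beta=O(r^2\log r)$ and $w=r^{200}$, we have $w\ge1280\,h\log_2w$.

### 3.1. *A Bramble Made of Few Linkages*

We choose linkages $\mathcal L_1,\mathcal L_2,\dots$ in turn, where $\mathcal L_i$ joins two disjoint subsets $A_i,A_i'\subseteq W$ and has $|A_i|=|A_i'|$ paths. Let $H_i$ be the spanning subgraph of $G$ whose edges are those of the first $i$ linkages. Given $A_i$ and $A_i'$, we always choose $\mathcal L_i$ to have as few edges outside $H_{i-1}$ as possible. We call those edges *new*.

The next lemma uses the cut-matching game [13], with the entropy potential of [12].

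**LEMMA 8.** *The sets $A_i,A_i'$ can be chosen so that the union of at most $g$ linkages contains a bramble $\mathcal B$ with $\beta$ bags.*

*Proof.* Fix $W_0\subseteq W$ with $|W_0|=w$. In each round we choose disjoint sets $A,A'\subseteq W_0$ of equal size, and add one linkage from $A$ to $A'$ and one back. Their endpoints define a permutation $\Pi$ of $W_0$, which fixes the other vertices.

Let $M$ be the product, in order, of the matrices $(I+\Pi)/2$ for the rounds so far. Let $\Phi$ be the sum of the binary entropies of the rows of $M$. Initially $\Phi=0$, and always $\Phi\le w\log_2w$.

We show that, while the union $H$ of the linkages has directed treewidth less than $h$, another round can raise $\Phi$ by at least $w/16$. There are then at most $16\log_2w$ rounds, and Fact A applies at the end.

Take $X$ from Fact B. List the vertices of $X$ first, and then the strong components of $H-X$ in topological order. This lets us split $W_0$ into an initial and a final part, each of size at least $w/4$, so that every path of $H$ from the final part to the initial part meets $X$. Let $A$ be the smaller part.

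Each earlier permutation moves at most $2h$ elements from the final part to the initial part, and equally many the other way. All the matrices are doubly stochastic, so each round carries total probability at most $h$ out of $A$, summed over the rows. Therefore
$$\sum_{x\in A}\ \sum_{y\notin A}M_{xy}\le16h\log_2w\le w/80 .$$
It follows that at least $w/8$ rows have at least $9/10$ of their probability in $A$.

Play $A$ against any $A'\subseteq W_0\setminus A$ of the same size. For each of these rows $p$, the distribution $p\Pi$ has at least $9/10$ of its probability outside $A$. The entropy of $(p+p\Pi)/2$ exceeds that of $p$ by the information that a sample gives about which of the two distributions produced it. By Fano's inequality this is more than half a bit. No row loses entropy, by concavity. ∎

### 3.2. *The Bramble Is Attached to the Flow*

The following argument uses the small cuts of a minimal linkage, as in [11].

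**LEMMA 9.** *Let $\mathcal B'\subseteq\mathcal B$ have more than $gq(4q+4)+2$ bags. Then, for some $i$, more than $q$ paths of $\mathcal L_i$ meet bags of $\mathcal B'$.*

*Proof.* Suppose not. Working down from the last linkage, we show that if the remaining bags lie in $H_i$, then all but $q(4q+4)$ of them lie in $H_{i-1}$. At the end the remaining bags have no edges. There are at most two such bags, which is a contradiction.

Let $e=(u,v)$ be a new edge on a path $P\in\mathcal L_i$. By the choice of $\mathcal L_i$, the graph $H_i-e$ has no linkage of $|A_i|$ paths from $A_i$ to $A_i'$. By Menger's theorem, it has a separator $X$ consisting of exactly one vertex from each path of $\mathcal L_i$ other than $P$.

At most $2q+2$ bags meet $X\cup\{u\}$. The other bags lie in a single strong component of $H_i-e-X$. That component cannot meet both the part of $P$ up to $u$ and the part from $v$ onward, since $X$ separates $A_i$ from $A_i'$. So one of these two parts meets at most $2q+2$ bags.

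Consider the last new edge of $P$ for which the earlier part has this property, and the first for which the later part has it. They show that at most $4q+4$ bags contain a new edge of $P$. Only $q$ paths $P$ meet bags at all, which proves the claim. ∎

**LEMMA 10.** *For every set $X$ of fewer than $3r$ vertices there is a commodity $j$ such that, in $G-X$, the source $s_j$ reaches every bag that avoids $X$, and every such bag reaches $t_j$.*

*Proof.* At least $\beta-6r$ bags avoid $X$, and they lie in one strong component $T$ of $G-X$. By Lemma 9, more than $6r$ paths of some $\mathcal L_i$ meet these bags. More than $3r$ of those paths avoid $X$.

Their first and last vertices form sets $A,A'\subseteq W$, each larger than $X$. In $G-X$, every vertex of $A$ reaches $T$, and $T$ reaches every vertex of $A'$. By (3.1), there are major sets avoiding $X$ that meet $A$ and $A'$ respectively. These two sets intersect, so both lie in $T$.

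The flow paths meeting $T$ thus have measure at least $\sigma/2>|X|/F$. One of them avoids $X$. Take its commodity. ∎

### 3.3. *Routing Through the Bramble*

Brambles were used for routing with congestion 2 in [2, 7]. We give a short argument suited to our setting.

A *system* of size $n$ consists of:

- $n$ commodities and $2n$ distinct bags, an *in-bag* and an *out-bag* for each commodity;
- disjoint *in-paths*, one from each source to the in-bag of its commodity;
- disjoint *out-paths*, one from each out-bag to the sink of its commodity.

In-paths may meet out-paths.

Systems arise as linkages in an auxiliary graph. Take two copies $G^+$ and $G^-$ of $G$, and join $t_j$ in $G^+$ to $s_j$ in $G^-$ for every $j$. Choose disjoint families $\mathcal B^+,\mathcal B^-\subseteq\mathcal B$. For each bag of $\mathcal B^+$, add a *start vertex* with edges to the bag's vertices in $G^+$. For each bag of $\mathcal B^-$, add an *end vertex* with edges from the bag's vertices in $G^-$. A linkage of $n$ paths from start vertices to end vertices gives a system of size $n$.

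First let both families have at least $9r$ bags. Deleting fewer than $3r$ vertices of the auxiliary graph affects fewer than $6r$ bags. By Lemma 10, a path from a start vertex to an end vertex survives. So a system of size $3r$ exists.

Among all systems of size $3r$, take one whose paths have least total length. A bag outside this system can meet an in-path only at its last vertex, since otherwise we could shorten the path and change its in-bag. Likewise, it can meet an out-path only at its first vertex. Hence at most $12r$ bags meet the paths of the system.

Choose $6r$ bags that meet none of these paths, and call them *targets*. Give one target to each in-path and one to each out-path. Extend each in-path, inside its in-bag, to a vertex of its target. Extend each out-path backward in the same way. A vertex now lies on at most three extended in-paths and at most three extended out-paths.

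Form the auxiliary graph for the targets, and give weight $1/3$ to each of the $3r$ resulting walks. By Lemma 1 there is a system of size $r$ whose bags are targets. Its in-paths lie in the union of the extended in-paths, and its out-paths lie in the union of the extended out-paths. For each of its commodities, join the in-path to the out-path inside the union of its two targets, which is strongly connected.

A vertex in no target is used by at most one in-path and one out-path. A vertex in a target lies on no path of the original system. So it can be on a new in-path only if it is in an original in-bag, and on a new out-path only if it is in an original out-bag. The number of commodities using it is therefore at most the number of bags containing it, which is at most 2.

This settles Case 3, and completes the proofs of Theorems 1 and 2. ∎

## 4. MAXIMUM MULTICOMMODITY FLOW

We return to a directed network with $N$ edges, integer capacities $c(e)\ge c$, and unit demands. As before, $\epsilon=500^{-2}$.

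### 4.1. *Existence*

**THEOREM 3.** *If $c\ge2$, then $F^{(I)}\ge\alpha(F^*/3)^\epsilon$.*

*Proof.* Replace each edge $e$ by $\lfloor c(e)/2\rfloor$ parallel copies, and spread the fractional flow evenly over them. Each copy carries at most 3.

Form the digraph whose vertices are these copies, with an edge from each copy to those that can follow it. Attach a new source and sink for every commodity. This digraph has a flow of value $F^*/3$. A 2-routing in it uses each original edge $e$ at most $c(e)$ times. Apply Theorem 1. ∎

**THEOREM 4.** *If $c\ge2$, then $F^*\le O\big(N^{1/(c+1+\epsilon)}\big)\,F^{(I)}$, with an absolute implied constant.*

*Proof.* We first recall the bound of [1, 19]. Decompose an optimal fractional flow into paths with weights $f(P)$, and let
$$\nu=\tfrac16\min\{1,(F^*/2N)^{1/c}\}.$$
Each commodity independently chooses its path $P$ with probability $\nu f(P)$, and otherwise chooses no path. Delete every chosen path that has an edge $e$ used by at least $c(e)$ other chosen paths.

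For a given chosen path and edge, this happens with probability at most $(\nu c(e))^{c(e)}/c(e)!\le(3\nu)^{c(e)}$. So the expected number of deleted paths is at most
$$\sum_e\nu\,c(e)(3\nu)^{c(e)}\le\nu N(6\nu)^c\le\nu F^*/2 .$$
Hence $F^{(I)}\ge\nu F^*/2$, that is,
$$F^*/F^{(I)}=O\big(\max\{1,(N/F^*)^{1/c}\}\big).\tag{4.1}$$

Theorem 3 bounds the same ratio by $O((F^*)^{1-\epsilon})$. Put $x=N^{1/(1+c(1-\epsilon))}$. Use Theorem 3 when $F^*\le x$, and (4.1) when $F^*>x$. In both cases the ratio is
$$O(x^{1-\epsilon})=O\big(N^{1/(c+1/(1-\epsilon))}\big),$$
and $1/(1-\epsilon)\ge1+\epsilon$. ∎

### 4.2. *A Deterministic Algorithm for Acyclic Networks*

**THEOREM 5.** *In an acyclic network with $c\ge2$, an integral flow of value $\Omega((F^*)^\epsilon)$ can be found in deterministic polynomial time.*

*Proof.* Cap the capacities at $2k$. Solve the relaxation and decompose it into polynomially many paths. The digraph built in Theorem 3 is acyclic, and each of its vertices has mass at most $F^{-3}<\sigma/2$. Thus the empty set halves every heavy set. Case 3 cannot occur, and we may take $Y=\emptyset$ in Case 2.

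We compute $\tau$ and $\omega$ by listing triples of flow paths. In Case 1, the conditional expectation of the number of offending pairs and triples can be computed exactly. The method of conditional probabilities [16] then selects the sample.

In Case 2, the choices in Lemmas 3–5 and in Step 2 range over polynomially many candidates. The linkage in Lemma 7 is found by a maximum-weight flow computation. The others come from maximum flows or from the procedure of Lemma 2. The distribution in Lemma 6 has polynomial support, so the flow of Theorem 2(a) can be written out and passed to part (b). ∎

## 5. CONCLUDING REMARKS

With capacity 1, flows can be as hard to round as arbitrary packing programs. With capacity 2 or more they cannot: the fractional and integral optima are polynomially related, whatever the size of the network. Several questions remain.

(1) What is the best exponent in Theorem 3 for $c=2$? It is less than 1 by [4], and our lower bound is surely far from the truth. For large $c$, the improvement in Theorem 4 is correspondingly slight.

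(2) For networks with cycles we have proved existence only, because Section 3 uses smallest halving sets. The construction in [3] runs in polynomial time once a suitable certificate of large treewidth is supplied. Can Theorem 5 be extended to all networks?

(3) Theorem 4 is stated in terms of the number of edges. Does it have an analogue in terms of the number of vertices, for dense networks with edge capacities?
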